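# Minimax Estimation of a Group Density when Memberships Are Verified in One or More Waves

Claude

*Autonomous unpublished manuscript*

## Abstract

In a two-stage diagnostic study, a test result is recorded for $n$ subjects and disease status is verified for $m$ of them. We ask how well the density of the result among the diseased can be estimated when both the verification design and the estimate may be chosen. We assume that both group densities lie in a sufficiently large Sobolev ball on $[0,1]$, that the prevalence lies in $[1/4,3/4]$, that there are no covariates, and that the Bhattacharyya overlap of the groups is at most $\rho$.

We determine the minimax mean integrated squared error, up to constants and for all $n$, $m$ and $\rho$, under random, one-wave, two-wave and fully sequential verification. With two derivatives and $\rho\ge m^{-1/3}$, it has order $n^{-4/5}+(\rho^{\kappa}/m)^{4/5}$. Here $\kappa=1$ for random verification, $\kappa=10/7$ for one wave and $\kappa=2$ for two waves. In the same range, monotone disease risk changes $10/7$ to $8/5$.

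Without monotonicity, further waves never improve the order, and for $\rho\ll m^{-1/3}$ every design incurs a term larger than the one that Neyman allocation predicts. The optimal procedures do not use $\rho$.

**Keywords:** density estimation; missing membership; minimax lower bound; multiwave sampling; Neyman allocation

## 1 Introduction

The density of a test result among diseased subjects is a basic description of a diagnostic test. The test itself is usually cheap, while the gold standard that establishes disease status is expensive. Many studies therefore test a large cohort and verify only part of it.

Tang, He and Gunzler [14] proposed an inverse probability weighted (IPW) kernel estimate for such data, and derived its mean integrated squared error (MISE) and optimal bandwidth. Estimates based on prediction models [4] and doubly robust estimates [16] followed. Nielsen [10] compared imputation with weighting and derived an optimal estimator. These results take the verification mechanism as given.

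In the two-stage studies of [14], however, the investigator decides who is verified. A limit on how far their estimate can be improved must therefore cover all designs as well as all estimates. It should also reflect the quality of the test, since a test that nearly separates the groups leaves little for the gold standard to reveal.

The classical answer to the design question is Neyman allocation [9], which depends on the unknown disease risk. Adaptive designs estimate the allocation from earlier observations, in two-phase studies [7] and in nonparametric regression [3, 17]. Their asymptotic theory holds the variance function fixed. Carpentier and Munos [1] bound the finite-sample cost of learning the allocation for a single integral, using Bernoulli strata with small means for their lower bound.

For regression over a Hölder ball, adaptive sampling does not improve the rate [2]. Heinrich [5] found a polynomial advantage of adaptive sampling in parametric integration under certain norms. It is also known that unlabelled data help when the classes form clusters [13]. We know of no earlier result that gives the order of the optimal MISE jointly in the cohort size, the budget and the overlap of the groups.

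In this paper we determine that order when both group densities are smooth on a compact interval and neither group is rare. For a fixed overlap bound $\rho>0$, the rate in $m$ found in [14] cannot be improved. The possible gain is governed by $\rho$, and it is different for random, one-wave and two-wave verification.

Section 2 introduces notation and reviews the formulas for a given design. Section 3 states the minimax risks. Section 4 constructs the designs and selects the bandwidth. Section 5 specializes to twice differentiable densities, and Section 6 is a discussion. The lemmas are proved in the appendix.

## 2 Kernel Estimates under a Given Design

Let $(T_i,D_i)$, $i=1,\dots,n$, be i.i.d., where $T_i\in[0,1]$ is the test result and $D_i=1$ indicates disease. Let $p=\Pr(D=1)$, and let $f$ and $f_0$ be the densities of $T$ given $D=1$ and $D=0$. The target is $f$. Put
$$a=pf,\qquad b=(1-p)f_0,\qquad g=a+b,\qquad \eta=a/g .$$
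Thus $g$ is the density of $T$ and $\eta$ is the disease risk. We call $\int\sqrt{ab}$ the *overlap*. It equals $\sqrt{p(1-p)}$ times the Bhattacharyya coefficient of $f$ and $f_0$.

Suppose that subject $i$ is verified with probability $\pi(T_i)$, where $n\int\pi g\le m$. For a kernel $K$ and bandwidth $h$, Corollary 5 of [14] gives the asymptotic MISE
$$\frac{h^4}{4}\Big(\int t^2K\Big)^2\int (f'')^2+\frac{\int K^2}{nph}\int\frac f\pi. \tag{1}$$
By the Cauchy–Schwarz inequality, $(np)^{-1}\int f/\pi\ge 1/m$. Hence, when $f''\ne0$, no choice of $\pi$ and $h$ brings (1) below the order $m^{-4/5}$, however small the overlap is.

Augmenting the estimate with the true $\eta$, as in [12], changes the integrated variance to a multiple of
$$\frac1{nh}\int\Big(\frac{a^2}{g}+\frac{ab}{g\pi}\Big).$$
Neyman allocation, $\pi\propto\sqrt{\eta(1-\eta)}$, reduces the second term to $(\int\sqrt{ab})^2/(mh)$. For overlap $\rho$, this suggests the benchmark
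$$n^{-4/5}+(\rho^2/m)^{4/5}. \tag{2}$$
This calculation is heuristic and uses the unknown $\eta$. It plays no part in the proofs.

## 3 Minimax Risk when the Design Can Be Chosen

Fix an integer $s\ge1$ and $L>0$, and write $\|\cdot\|$ for the norm of $L_2[0,1]$. For $0\le\rho\le1$, let $\mathcal F(\rho)$ consist of the pairs of nonnegative functions $a,b$ in the Sobolev space $W_2^s[0,1]$ with
$$\int(a+b)=1,\qquad \tfrac14\le p\le\tfrac34,\qquad \|a^{(s)}\|\le L,\quad\|b^{(s)}\|\le L,\qquad \int\sqrt{ab}\le\rho .$$
Let $\mathcal F^\uparrow(\rho)$ be the subclass in which $\eta$ is nondecreasing on $\{g>0\}$.

The investigator sees all of $T_1,\dots,T_n$ and may use an independent random element $U$. Verifying subject $i$ reveals $D_i$. We consider four nested classes of designs, indexed by $w$.

- **Random** ($w=0$). The verified set depends only on $U$.
- **One wave** ($w=1$). The verified set depends on $U$ and $T_1,\dots,T_n$. This includes the designs of Section 2.
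- **Two waves** ($w=2$). A second set is chosen after the statuses in a first set are seen.
- **Sequential** ($w=\infty$). Each choice, and the decision to stop, may use all statuses seen so far.

The expected number of verifications must be at most $m$ under every law in the model, where $1\le m\le n$. Define
$$\mathcal R_w=\inf_{\text{designs of class }w}\ \inf_{\hat f}\ \sup_{\mathcal F(\rho)}E\|\hat f-f\|^2 ,$$
and define $\mathcal R_w^\uparrow$ in the same way with $\mathcal F^\uparrow(\rho)$.

The constants $c$, $C$ and those in $\lesssim$ and $\asymp$ depend only on $s$ and $L$. We write $\vee$ and $\wedge$ for maximum and minimum, and put
$$\nu=\frac{2s}{2s+1},\qquad \theta=\frac{4s+2}{2s+3}.$$

**Theorem 1.** *There is $L_0=L_0(s)$ such that, for $L\ge L_0$, all $1\le m\le n$ and all $0\le\rho\le1$,*
$$\mathcal R_w\asymp n^{-\nu}+r_w ,$$
*where*
$$\begin{aligned}
r_0&=m^{-\frac{2s}{s+1}}\vee\Big(\frac{\rho}{m}\Big)^{\nu},\\
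r_1&=m^{-2s}\vee\Big\{\Big(\frac{\rho^{\theta}}{m}\Big)^{\nu}\wedge\Big(\frac{\rho^2}{m}\Big)^{\frac{s}{s+1}}\Big\},\\
r_2=r_\infty&=m^{-2s}\vee\Big(\frac{\rho^2}{m}\Big)^{\nu}\vee\Big\{\Big(\frac{\rho^2}{m^3}\Big)^{\frac{2s}{4s+3}}\wedge\Big(\frac{\rho^2}{m}\Big)^{\frac{s}{s+1}}\Big\}.
\end{aligned}$$
*Each upper bound is attained by a procedure that never verifies more than $m$ subjects and does not depend on $\rho$.*

Comparing the terms shows that $r_2=(\rho^2/m)^\nu$ for $\rho\ge m^{-s/(2s+2)}$. If instead $m\to\infty$ and $\rho m^{s/(2s+2)}\to0$, then $(\rho^2/m)^\nu=o(r_2)$. This locates the point at which the Neyman term stops being attainable.

Some of the lower bounds place small pockets of disease among healthy subjects. The next theorem shows that one wave remains worse than two when such pockets are excluded.

**Theorem 2.** *Let $L\ge L_0$, $1\le m\le n$ and $m^{-s/(2s+2)}\le\rho\le1$. Then*
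$$\mathcal R_w^\uparrow\asymp n^{-\nu}+\Big(\frac{\rho^{\kappa_w}}{m}\Big)^{\nu},\qquad \kappa_0=1,\quad\kappa_1=2\nu,\quad\kappa_2=\kappa_\infty=2 .$$
*The procedures of Theorem 1 attain these orders.*

It is convenient to express the rates through the budget needed for risk $J^{-2s}$. Let
$$\begin{aligned}
\Psi_0(J)&=J^{s+1}\vee\rho J^{2s+1},\\
\Psi_1(J)&=J\vee\{\rho^\theta J^{2s+1}\wedge\rho^2J^{2s+2}\},\\
\Psi_2(J)=\Psi_\infty(J)&=J\vee\rho^2J^{2s+1}\vee\{\rho^{2/3}J^{1+4s/3}\wedge\rho^2J^{2s+2}\}.
\end{aligned}$$
Then $\Psi_w(J)=m$ exactly when $J^{-2s}=r_w$. Also $\Psi_w(1)=1$, and
$$x\Psi_w(J)\le\Psi_w(xJ)\le x^{2s+2}\Psi_w(J),\qquad x\ge1. \tag{3}$$
Theorem 1 and (3) immediately give the following.

**Corollary 3.** *Let $L\ge L_0$. Along any sequence of $(n,m,\rho)$, designs of class $w$ can attain the complete-data order $n^{-\nu}$ over $\mathcal F(\rho)$ if and only if $\Psi_w(n^{1/(2s+1)})=O(m)$.*

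The lower bounds in both theorems come from the next lemma.

**Lemma 4.** *For $L\ge L_0$ there is a constant $c_0\in(0,1]$ such that the following hold for every $w$ and every real $J\ge1$.*

*(a) Both $\mathcal R_w$ and $\mathcal R_w^\uparrow$ are at least $cn^{-\nu}$.*

*(b) If $m\le c_0\Psi_w(J)$, then $\mathcal R_w\ge cJ^{-2s}$.*

*(c) If $\rho^2J^{2s+1}\ge1$ and $m\le c_0\rho^{\kappa_w}J^{2s+1}$, then $\mathcal R_w^\uparrow\ge cJ^{-2s}$.*

For Theorem 1, solve $c_0\Psi_w(J)=m$ and apply (3). For Theorem 2, solve $c_0\rho^{\kappa_w}J^{2s+1}=m$. Then $\rho^2J^{2s+1}\ge m\rho\ge1$, so (c) applies.

## 4 Designs and Bandwidth Selection

If $m<20$, all the rates are of order one and $\hat f=0$ suffices. Assume $m\ge20$.

Let $M$ be the largest power of two with $20M\le m$, and let $H$ be the largest power of two with $H^{s+1}\le M$. For a power of two $J$, let $\mathcal P_J$ be the partition of $[0,1]$ into $J$ equal intervals. We call the members of $\mathcal P_M$ *strata* and those of $\mathcal P_H$ *blocks*.

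Let $\Pi_J$ be the orthogonal projection onto piecewise polynomials of degree less than $s$ on $\mathcal P_J$. Its kernel $K_J$ has bandwidth $1/J$ and needs no boundary correction. The function $K_J(\cdot,x)$ vanishes outside the interval containing $x$. The Legendre basis and Taylor's formula give
$$\|K_J(\cdot,x)\|^2\le s^2J,\qquad\|a-\Pi_Ja\|\le LJ^{-s}. \tag{4}$$

Take ten disjoint subsamples of size $N=\lfloor n/10\rfloor$. Arrange them in five pairs, each consisting of a *pilot* sample and a *main* sample. The following is done independently in each pair. Subjects of the main sample are numbered $1,\dots,N$, and we abbreviate $k_i=K_J(\cdot,T_i)$.

**Random verification.** Verify the first $M$ subjects of both samples. For $t$ in a block $B$, let $Z(t)$ be the status of the first verified pilot subject in $B$, or $0$ if there is none. Put
$$\tilde a_J=\frac1N\sum_{i\le N}Z(T_i)k_i+\frac1M\sum_{i\le M}\{D_i-Z(T_i)\}k_i. \tag{5}$$

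**Stratified verification.** Let $N_S$ be the number of main subjects in stratum $S$, and let $m_S\ge1$ be an integer. If $N_S>0$, draw $i_0,i_1,\dots,i_{m_S}$ uniformly with replacement from these subjects and verify them. With $Z_S=D_{i_0}$, put
$$\tilde a_J=\frac1N\sum_{S:N_S>0}\Big\{Z_S\sum_{T_i\in S}k_i+\frac{N_S}{m_S}\sum_{l=1}^{m_S}(D_{i_l}-Z_S)k_{i_l}\Big\}. \tag{6}$$
Both (5) and (6) are augmented IPW estimates [12], with a nearby verified status as the prediction.

The **one-wave** design takes $m_S=1$ and ignores the pilot sample.

The **two-wave** design first verifies one random pilot subject in each stratum that contains any. Let $Z_S'$ be that subject's status and $N_S'$ the number of pilot subjects in $S$. For each block $B$, put
$$\hat a(B)=\frac1N\sum_{S\subset B}N_S'Z_S',\qquad \hat b(B)=\frac1N\sum_{S\subset B}N_S'(1-Z_S'),\qquad Y_B=\sqrt{\hat a(B)\hat b(B)}.$$
With $Y=\sum_BY_B$ and $0/0=0$, the second wave uses
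$$m_S=1+\lfloor HY_B/Y\rfloor,\qquad S\subset B. \tag{7}$$
Since $\sum_Sm_S\le2M$, each design verifies at most $20M\le m$ subjects over the five pairs.

**Combining the pairs.** For $J=1,2,4,\dots,M$, expand the five copies of $\tilde a_J$ in the orthonormal piecewise Legendre basis. Let $a_J^\circ$ be the function whose coefficients are the medians of the five. This use of medians goes back to [8].

**Selecting the bandwidth.** Put $\check a_1=a_1^\circ$. Given $\check a_J$, let $\check a_{2J}$ be the point nearest to $a^\circ_{2J}$ in the closed $L_2$ ball of radius $2LJ^{-s}$ about $\check a_J$. The final estimate is
$$\hat f=\check a_M\Big/\Big(\tfrac14\vee\int\check a_M\Big).$$
The comparison across bandwidths is in the spirit of Lepskii's method [6]. Here the bias bound is known and the noise level is unknown.

**Lemma 5.** *Let $w\in\{0,1,2\}$, and let $J_*$ be a power of two with $J_*^{2s+1}\le n$ and $\Psi_w(J_*)\le M$. Then the procedure for class $w$ satisfies $E\|\hat f-f\|^2\lesssim J_*^{-2s}$ on $\mathcal F(\rho)$. For $w=1$, the same holds on $\mathcal F^\uparrow(\rho)$ with $\Psi_1(J)$ replaced by $J\vee\rho^{2\nu}J^{2s+1}$.*

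Take the largest admissible $J_*$. Since $M>m/40$, (3) gives $J_*^{-2s}\lesssim n^{-\nu}+r_w$. This completes the proof of Theorem 1.

In the range of Theorem 2 we have $r_0=(\rho/m)^\nu$, $r_2=(\rho^2/m)^\nu$ and $m^{-2s}\le(\rho^{2\nu}/m)^\nu$. Its upper bounds follow in the same way.

## 5 Twice Differentiable Densities

The smoothness used in [14] is $s=2$. By Theorem 1, the minimax MISE is then of the order of $n^{-4/5}$ plus the entry below.

| Overlap bound | Random | One wave | Two or more waves |
|---|---|---|---|
| $m^{-1/3}\le\rho\le1$ | $\rho^{4/5}m^{-4/5}$ | $\rho^{8/7}m^{-4/5}$ | $\rho^{8/5}m^{-4/5}$ |
| $m^{-2/3}\le\rho\le m^{-1/3}$ | $\rho^{4/5}m^{-4/5}$ | $\rho^{8/7}m^{-4/5}$ | $\rho^{8/11}m^{-12/11}$ |
| $m^{-7/10}\le\rho\le m^{-2/3}$ | $m^{-4/3}$ | $\rho^{8/7}m^{-4/5}$ | $\rho^{8/11}m^{-12/11}$ |
| $m^{-5/2}\le\rho\le m^{-7/10}$ | $m^{-4/3}$ | $\rho^{4/3}m^{-2/3}$ | $\rho^{4/3}m^{-2/3}$ |
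| $\rho\le m^{-5/2}$ | $m^{-4/3}$ | $m^{-4}$ | $m^{-4}$ |

The benchmark (2) corresponds to the top right entry. At $\rho=m^{-1/3}$ the three entries are $m^{-16/15}$, $m^{-124/105}$ and $m^{-4/3}$, whereas (1) gives $m^{-4/5}$.

Corollary 3 gives the cost of matching the order of a fully verified cohort. If $\rho\ge n^{-1/5}$, the necessary and sufficient budgets for random, one-wave and two-wave verification have orders
$$n\rho,\qquad n\rho^{10/7},\qquad n\rho^2 .$$
If $\rho=0$, they have orders $n^{3/5}$, $n^{1/5}$ and $n^{1/5}$.

## 6 Discussion

Two obstacles explain the rates. A one-wave design cannot tell where the groups overlap, because different locations of the overlap give the same distribution of test results. A pilot wave removes this obstacle. The second obstacle is a pocket of disease so faint that verification usually misses it, and additional waves do not remove that one. The lower bounds $r_w$ remain valid when $g$ is known.

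The results have limitations. They determine orders, and the constants in our procedures have not been tuned for practice. The procedures use $s$ and $L$. The upper bounds need both group densities to be smooth, while [14] assumes smoothness only of $f$.

We have not treated rare diseases, covariates that separate the groups better than the test does, or the class $\mathcal F^\uparrow(\rho)$ below the range of Theorem 2.

## Appendix

### A.1 A family of models and a testing bound

Fix a smooth function $0\le\phi\le1$, supported in $(0,1)$ and equal to $1$ on $[1/4,3/4]$. Let $\phi_I$ be its affine rescaling to an interval $I$, so that $\|\phi_I^{(s)}\|^2=|I|^{1-2s}\|\phi^{(s)}\|^2$. Put $\chi=\phi_{[1/4,3/4]}$, which equals $1$ on $\Omega=[3/8,5/8]$.

Fix smooth nonnegative functions $b_*$ and $a_*$, each of integral $1/2$, supported in $(0,1/4)$ and $(3/4,1)$ respectively. For smooth $0\le\alpha\le\gamma$ supported in $[1/4,3/4]$ with $\int\gamma\le1/4$, set
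$$a=a_*+\alpha,\qquad b=\Big(1-2\int\gamma\Big)b_*+\gamma-\alpha. \tag{8}$$
Then $\int g=1$, $p\in[1/2,3/4]$, the overlap is $\int\sqrt{\alpha(\gamma-\alpha)}$, and $g$ does not depend on $\alpha$. In every construction below, $\|\alpha^{(s)}\|$ and $\|\gamma^{(s)}\|$ are bounded in terms of $s$ alone. This determines $L_0$.

In (8) we have $1/p=2\int_{3/4}^1f$. Given $\hat f$, let $\hat q$ be $2\int_{3/4}^1\hat f$ truncated to $[1,2]$. Then $\|\hat f/\hat q-a\|\lesssim\|\hat f-f\|$. It therefore suffices to prove lower bounds for estimating $a$.

Fix $\gamma$, $\alpha_0$, a height $\delta$, and disjoint intervals $I_{ij}\subset\Omega$ of length $h$, where $i\le k$ and $j\le\ell$. For $\omega\in\{0,1,\dots,\ell\}^k$, put
$$\alpha_\omega=\alpha_0+\delta\sum_{i:\omega_i\ne0}\phi_{I_{i\omega_i}}.$$
The $s$th derivative of $\alpha_\omega-\alpha_0$ has squared norm at most $k\delta^2h^{1-2s}\|\phi^{(s)}\|^2$. The following is a variant of Assouad's argument.

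**Lemma 6.** *Suppose that every $\alpha_\omega$ defines a model (8). Suppose that under each of them a sequential design verifies on average at most $\bar m$ subjects in $\bigcup I_{ij}$. At each $t\in I_{ij}$ with $\gamma(t)>0$, compare the Bernoulli laws with means $\alpha_0/\gamma$ and $(\alpha_0+\delta\phi_{I_{ij}})/\gamma$. Assume one of the following:*

*(i) their means always differ by at most $\epsilon$;*

*(ii) the Kullback–Leibler divergence of the first from the second is always at most $\epsilon$.*

*If $\epsilon\bar m\le k\ell/4$, then every estimate satisfies $\max_\omega E_\omega\|\hat a-a\|^2\gtrsim k\delta^2h$.*

*Proof.* Draw the $\omega_i$ independently, giving probability $1/2$ to $0$ and $1/(2\ell)$ to each other value. Let $P_\omega^{ij}$ be the law of the observations when $\omega_i$ is replaced by $j$. Let $V_{ij}$ count the verified subjects in $I_{ij}$. The law of $(T_1,\dots,T_n,U)$ does not depend on $\omega$.

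Under (i), generate the statuses in two models from common uniform variables. The two runs agree until they verify a subject in $I_{ij}$ whose two statuses differ. Each new verification in $I_{ij}$ has conditional probability at most $\epsilon$ of doing so. Hence
$$\mathrm{TV}(P_\omega^{i0},P_\omega^{ij})\le\epsilon E_\omega^{i0}V_{ij}.$$
Under (ii), the chain rule and Pinsker's inequality bound this distance by $(\epsilon E_\omega^{i0}V_{ij}/2)^{1/2}$.

Since $\omega_i=0$ has probability $1/2$, the prior mean of $E_\omega^{i0}V_{ij}$ is at most twice that of $E_\omega V_{ij}$. Its average over $i$ and $j$ is thus at most $2\bar m/(k\ell)$. In both cases the average total variation distance is at most $1/2$.

The Bayes risk on $\bigcup_jI_{ij}$ is the average, over $\omega$ and $j\ge1$, of the mean of the risks under $P_\omega^{i0}$ and $P_\omega^{ij}$. That mean is at least
$$\tfrac14\delta^2h\|\phi\|^2\{1-\mathrm{TV}(P_\omega^{i0},P_\omega^{ij})\}.$$
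Summing over $i$ proves the lemma. ∎

For (ii) we use the bound $(q-q')^2/\{q'(1-q')\}$ on the divergence of Bernoulli$(q)$ from Bernoulli$(q')$.

### A.2 Proof of Lemma 4 (a)

Fix a smooth nonzero $\psi$ supported in $(0,1)$, with $\int\psi=0$ and $|\psi|\le1$. Split $\Omega$ into $k=\lceil n^{1/(2s+1)}\rceil$ equal intervals $I_i$, and take
$$\alpha=\gamma=\frac\chi4+\frac{k^{-s}}8\sum_i\omega_i\psi_{I_i},\qquad\omega\in\{0,1\}^k .$$
These models lie in $\mathcal F^\uparrow(0)$. Changing one coordinate changes $a$ by a squared distance of order $k^{-2s-1}$. The divergence between the corresponding *complete* samples is at most $nk^{-2s-1}/32\le1/32$.

Under the uniform prior, Pinsker's inequality and the two-point bound above give risk of order at least $k^{-2s-1}$ on each $I_i$. This is Assouad's lemma [15, Section 2.7]. The total is of order $k^{-2s}\asymp n^{-\nu}$. ∎

### A.3 Proof of Lemma 4 (b) and (c)

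We give four constructions. In each, $h\asymp1/J$ and $k\delta^2h\asymp J^{-2s}$, with constants depending only on $s$. The bumps therefore have bounded Sobolev norm, and Lemma 6 gives the required bound whenever $\epsilon\bar m\le k\ell/4$.

**1. Separated clusters.** Split $\Omega$ into $k=\lceil J\rceil$ equal intervals, with $\ell=1$. Take $\delta=J^{-s}$, $\gamma=\delta\sum_i\phi_{I_{i1}}$ and $\alpha_0=0$. The overlap is zero, and (i) holds with $\epsilon=1$.

We may always take $\bar m=m$. Under random verification we may take $\bar m=mJ^{-s}$, because $\int_\Omega g\le J^{-s}$. The bound thus holds for all designs if $m\le J/4$, and for random designs if $m\le J^{s+1}/4$.

**2. A transition at an unknown place.** Suppose that $\rho^2J^{2s+1}\ge1$. Put
$$v=\rho^{2/(2s+1)},\qquad u=v^{s-1/2}/2,\qquad\gamma=u\chi ,$$
so that $Jv\ge1$. Fix a smooth nondecreasing $\Phi$ that equals $0$ on $(-\infty,0]$, equals $1$ on $[1,\infty)$, and satisfies $\Phi(x)=x$ on $[1/4,3/4]$. For an interval $I\subset\Omega$ of length $v/4$, let $\alpha_0=\gamma\Phi_I$. Its Sobolev norm is bounded because $u^2v^{1-2s}=1/4$.

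Split the middle half of $I$ into $k=\lceil Jv\rceil$ equal intervals, with $\ell=1$ and $\delta=c_1uk^{-s}$. On this half, $\Phi_I$ has slope $4/v$. A bump changes the slope of $\eta$ by at most $8c_1\|\phi'\|_\infty k^{1-s}/v$. For a small fixed $c_1\le1/8$, therefore, $\eta$ is nondecreasing in every model and lies in $[1/4,7/8]$ on the middle half. The overlap is at most $uv\le\rho$, so the models lie in $\mathcal F^\uparrow(\rho)$.

Condition (ii) holds with $\epsilon=Ck^{-2s}$. Since $k^{2s+1}\ge\rho^2J^{2s+1}$, it suffices that $\bar m\le c\rho^2J^{2s+1}$. The available values of $\bar m$ are as follows.

- For any design, $\bar m=m$.
- For a random design, $\bar m=m\rho$, because $\int_Ig\le\rho$.
- For a one-wave design, the joint law of the test results and the verified set depends only on $g$, which depends on neither $I$ nor $\omega$. There are at least $1/(2v)$ disjoint choices of $I$, so one of them allows $\bar m=2mv$.

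As $\rho^2/v=\rho^{2\nu}$, the condition is $m\le c\rho^{\kappa_w}J^{2s+1}$ in each case. This proves (c). The same bound holds for $\mathcal R_w$, since the models also lie in $\mathcal F(\rho)$.

For the last two constructions, let $\rho>0$ and put $x=\rho J^{(2s+3)/4}$. In both $\Psi_1$ and $\Psi_2$, the minimum in braces equals its first entry if $x\ge1$ and its second entry if $x\le1$.

**3. A low plateau at an unknown place.** Let the design have one wave, and suppose that $x\ge1$. Put
$$v=\rho^{4/(2s+3)},\qquad y=v^{s-1/2}/8,\qquad\gamma=\chi/2 ,$$
so that $Jv\ge1$. As before, choose $I\subset\Omega$ of length $v/4$ that allows $\bar m=2mv$. Take $\alpha_0=y\phi_I$, which has bounded Sobolev norm. Split the middle half of $I$ into $k=\lceil Jv\rceil$ equal intervals, with $\ell=1$ and $\delta=yk^{-s}$.

The overlap is at most $v\sqrt y\le\rho$. On the middle half $2y\le\eta\le1/2$, so (ii) holds with $\epsilon=4yk^{-2s}$. Lemma 6 applies if
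$$m\le\tfrac14v^{s+1/2}J^{2s+1}=\tfrac14\rho^\theta J^{2s+1}.$$

**4. Hidden pockets.** For an integer $1\le k\le J$, let $\ell=\lceil J/k\rceil$ and split $\Omega$ into $k\ell$ equal intervals. Take
$$\alpha_0=0,\qquad\delta=\tfrac12J^{1/2-s}k^{-1/2},\qquad\gamma=u\chi/2,\qquad\text{where }2\delta\le u\le1 .$$
At most $k$ bumps are present, so the overlap is at most
$$kh\sqrt{\delta u}\le u^{1/2}k^{3/4}J^{-(2s+3)/4}.$$
This is at most $\rho$ if $u^{1/2}k^{3/4}\le x$. Condition (i) holds with $\epsilon=2\delta/u$. Lemma 6 therefore applies to every design if $m\le uk^{1/2}J^{s+1/2}/4$. We make two choices.

- If $x\ge1$, take $u=1$ and $k=\lfloor x^{4/3}\rfloor$. It suffices that $m\le c\rho^{2/3}J^{1+4s/3}$. The requirement $k\le J$ holds when $\rho^{2/3}J^{1+4s/3}\ge\rho^2J^{2s+1}$.
- If $x\le1$, take $u=x^2$ and $k=1$. It suffices that $m\le\rho^2J^{2s+2}/4$. The requirement $2\delta\le u$ holds when $\rho^2J^{2s+2}\ge J$.

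**Conclusion of (b).** Consider the monomial that equals $\Psi_w(J)$.

If it is the first term, use construction 1. If it is $\rho J^{2s+1}$ in $\Psi_0$, or $\rho^2J^{2s+1}$ in $\Psi_2$, comparison with the first term gives $\rho^2J^{2s+1}\ge J\ge1$, and construction 2 applies. If it is $\rho^\theta J^{2s+1}$ in $\Psi_1$, use construction 3.

In the remaining cases use construction 4. Its requirements hold because the monomial is at least as large as the other terms of the maximum. ∎

### A.4 Consequences of smoothness and nonnegativity

For an interval $I$, write $q(I)=\int_Iq$, and let $\|\cdot\|_I$ be the norm of $L_2(I)$. Put
$$\mu_I=a(I)\wedge b(I),\qquad\beta_I=\int_I\sqrt{ab},\qquad u_I=\sup_Ig .$$
Let $\lambda=16^{-s}$. Call a nonnegative $q\in W_2^s$ *regular* on $I$ if
$$|I|^{s-1/2}\|q^{(s)}\|_I<\frac\lambda4\sup_Iq .$$
Call $I$ *mixed* if both $a$ and $b$ are regular on it.

**Lemma 7.** *The following hold on $\mathcal F(\rho)$.*

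*(a) If $q$ is regular on $I$, then $q(I)\gtrsim|I|\sup_Iq$. If $I$ is mixed, then $\sup_Ia\cdot\sup_Ib\lesssim\beta_I^2/|I|^2$. Moreover $\sup g\lesssim1$.*

*(b) With sums over $I\in\mathcal P_J$,*
$$\sum_{I\text{ not mixed}}\mu_I^2\lesssim J^{-2s-1},\qquad\sum_I\mu_I\lesssim\rho+J^{-s},\qquad\sum_I\sqrt{a(I)b(I)}\lesssim\rho+J^{-s/2}.$$

*(c) We have $\int ab\lesssim\rho^\theta$. On $\mathcal F^\uparrow(\rho)$ we have $\int ab\lesssim\rho^{2\nu}$.*

*Proof.* (a) The Remez inequality [11] implies that a polynomial $P$ of degree less than $s$ satisfies
$$\sup_I|P|\le(4|I|/|E|)^{s-1}\sup_E|P|$$
for every $E\subset I$ of positive measure. Hence $|P|\ge\lambda\sup_I|P|$ on at least three quarters of $I$.

Let $P$ be the Taylor polynomial of $q$ at the left end of $I$. Then $|q-P|\le|I|^{s-1/2}\|q^{(s)}\|_I$ on $I$. If $q$ is regular, it follows that $\sup_I|P|\ge\frac34\sup_Iq$, and that $q\ge(\lambda/2)\sup_Iq$ on three quarters of $I$. This gives the first claim.

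For a mixed interval, the two sets obtained for $a$ and $b$ share at least half of $I$. This gives the second claim. Finally, either $g$ is regular on $[0,1]$ and $\sup g\lesssim\int g=1$, or $\sup g\le8L/\lambda$.

(b) If $I$ is not mixed, then
$$\mu_I^2\lesssim J^{-2s-1}\big(\|a^{(s)}\|_I^2+\|b^{(s)}\|_I^2\big).$$
Summing gives the first bound. Over these intervals, the Cauchy–Schwarz inequality gives $\sum\mu_I\lesssim J^{-s}$, and then
$$\sum\sqrt{a(I)b(I)}\le\sum\sqrt{\mu_I\,g(I)}\lesssim J^{-s/2}.$$
For mixed intervals, (a) gives $\mu_I\le\sqrt{a(I)b(I)}\lesssim\beta_I$, and $\sum\beta_I\le\rho$.

(c) Fix $t$ with $y=\sqrt{a(t)b(t)}>0$. Since $g$ is bounded, both $a(t)$ and $b(t)$ are at least $cy^2$. For a small constant $c'$, an interval $I\ni t$ of length $c'y^{4/(2s-1)}$ is therefore mixed. By (a), $\rho\gtrsim|I|y$, so $y\lesssim\rho^{(2s-1)/(2s+3)}$. Hence
$$\int ab\le\rho\sup\sqrt{ab}\lesssim\rho^\theta .$$

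Now let $\eta$ be nondecreasing. We may assume that $\rho\le1/8$. By reflecting the interval and exchanging the groups, we may also assume that $a(t)\le b(t)$. Then $a\le b$ on $[0,t]$, so $\int_0^ta\le\rho$ and $\int_t^1a\ge1/8$. Thus $1-t\ge c$.

Since $b(t)\ge y$, for small $c'$ the interval $I=[t,t+c'y^{2/(2s-1)}]$ lies in $[0,1]$ and $b$ is regular on it. Monotonicity gives $\sqrt{ab}\ge b\sqrt{a(t)/b(t)}$ on $I$. By (a), $\rho\gtrsim|I|y$. Hence $y\lesssim\rho^{(2s-1)/(2s+1)}$ and $\int ab\lesssim\rho^{2\nu}$. ∎

### A.5 Proof of Lemma 5

The main task is to show that, for one pair of samples and every power of two $J\le J_*$,
$$\Delta_J:=\sum_{Q\in\mathcal P_J}\big(E\|\tilde a_J-\Pi_Ja\|_Q\big)^2\lesssim J_*^{-2s}. \tag{9}$$
The expectation is inside the square, which limits the effect of rarely observed cases. We use throughout that $J_*\le M$ and $J_*/N\lesssim J_*^{-2s}$.

**Step 1: random verification.** Given the pilot sample, (5) is a sum of two sample means with total expectation $\Pi_Ja$. By (4),
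$$\Delta_J\le E\|\tilde a_J-\Pi_Ja\|^2\lesssim\frac JN+\frac JM\Pr\{D\ne Z(T)\}.$$
A block $B$ contains no verified pilot subject with probability $\{1-g(B)\}^M$. Otherwise its prediction is Bernoulli with mean $a(B)/g(B)$. By Lemma 7(b),
$$\Pr\{D\ne Z(T)\}\le\sum_B\big[2\mu_B+g(B)\{1-g(B)\}^M\big]\le2\sum_B\mu_B+\frac HM\lesssim\rho+H^{-s}.$$
The condition $\Psi_0(J_*)\le M$ gives $J_*\le H$ and $J_*(\rho+J_*^{-s})/M\le2J_*^{-2s}$. This proves (9) for $w=0$.

**Step 2: stratified verification.** Write (6) as
$$\tilde a_J=\frac1N\sum_iD_ik_i+\sum_S\xi_S,\qquad\xi_S=\frac1N\Big\{\frac{N_S}{m_S}\sum_{l=1}^{m_S}(D_{i_l}-Z_S)k_{i_l}-\sum_{T_i\in S}(D_i-Z_S)k_i\Big\},$$
with $\xi_S=0$ for an empty stratum. The first term has mean $\Pi_Ja$ and integrated variance at most $s^2J/N$.

Condition on the pilot wave and on all $(T_i,D_i)$ of the main sample. The $\xi_S$ are then independent and centered. Let $N_{S1}$ and $N_{S0}$ count the two groups in $S$. The number of subjects in $S$ whose status differs from $Z_S$ has conditional mean $2N_{S1}N_{S0}/N_S$. By (4), the conditional means of $\|\xi_S\|^2$ and $\|\xi_S\|$ are at most
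$$\frac{2s^2JN_{S1}N_{S0}}{N^2m_S}\qquad\text{and}\qquad\frac{4s\sqrt J\,(N_{S1}\wedge N_{S0})}{N}.$$
Since $m_S$ is independent of the main sample,
$$E\|\xi_S\|^2\lesssim J\,a(S)b(S)E(1/m_S),\qquad E\|\xi_S\|\lesssim\sqrt J\mu_S. \tag{10}$$

Let $\mathcal S$ be the set of strata contained in mixed intervals of $\mathcal P_{J_*}$. For strata outside $\mathcal S$, use the second bound in (10) and $\sum_{S\subset I}\mu_S\le\mu_I$. Up to a constant, their contribution to $\Delta_J$ is at most
$$J\sum_{Q\in\mathcal P_J}\Big(\sum_{\substack{I\in\mathcal P_{J_*},\ I\subset Q\\ I\text{ not mixed}}}\mu_I\Big)^2\le J_*\sum_{I\text{ not mixed}}\mu_I^2\lesssim J_*^{-2s}.$$
For strata in $\mathcal S$, use the first bound in (10) and conditional independence. We obtain
$$\Delta_J\lesssim J_*^{-2s}+J_*\Sigma,\qquad\Sigma=\sum_{S\in\mathcal S}a(S)b(S)E(1/m_S). \tag{11}$$

By Lemma 7(a), a mixed $I\in\mathcal P_{J_*}$ satisfies $\sum_{S\subset I}a(S)b(S)\lesssim J_*\beta_I^2/M$. Also $\sum_I\beta_I^2\le\rho^2$ and $J_*\beta_I^2\le\int_Iab$. As $m_S\ge1$,
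$$J_*\Sigma\lesssim\frac1M\Big\{J_*^2\rho^2\wedge J_*\int ab\Big\}.$$
With Lemma 7(c), this proves (9) for one wave in both models. It also proves (9) for two waves when $M\ge\rho^2J_*^{2s+2}$.

**Step 3: the gain from the pilot wave.** In the remaining case, $w=2$ and
$$M\ge\rho^2J_*^{2s+1},\qquad M\ge\rho^{2/3}J_*^{1+4s/3}. \tag{12}$$
For any interval $A$ that is a union of strata,
$$\sum_{S\subset A}a(S)b(S)\le\mu_Au_A/M. \tag{13}$$
Blocks with $\mu_B=0$ or $u_B\le M/N$ therefore contribute at most $1/N$ to $\Sigma$ in total. Put $\tau=\rho+H^{-s/2}$. For every other block we claim that
$$E(1/m_S)\lesssim\frac{\tau}{\sqrt{H\mu_Bu_B}},\qquad S\subset B. \tag{14}$$

If $g$ is not regular on $B$, then $\sqrt{H\mu_Bu_B}\le u_B\lesssim H^{1/2-s}\le\tau$, because $s\ge1$. So (14) follows from $m_S\ge1$.

Suppose that $g$ is regular on $B$. Then $a(B)b(B)\ge\mu_Bg(B)/2\gtrsim\mu_Bu_B/H$. The pilot estimate $\hat a(B)$ is unbiased. Conditioning on the complete pilot sample and using (13), we get
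$$\operatorname{Var}\hat a(B)\le\frac{a(B)}N+\sum_{S\subset B}a(S)b(S)\le\frac{2a(B)u_B}{M}.$$
The same holds with $b$ in place of $a$. By Chebyshev's inequality,
$$\Pr\Big\{Y_B<\tfrac12\sqrt{a(B)b(B)}\Big\}\le1\wedge\frac{16u_B}{M\mu_B}\le\frac{4u_B\sqrt{H/M}}{\sqrt{H\mu_Bu_B}}\lesssim\frac{\tau}{\sqrt{H\mu_Bu_B}}.$$
Here we used $1\wedge z\le\sqrt z$, $u_B\lesssim1$ and $H/M\le H^{-s}$. Outside this event, (7) gives
$$\frac1{m_S}\le\frac Y{HY_B}\lesssim\frac{Y}{\sqrt{H\mu_Bu_B}}.$$
Finally, $EY\le\sum_B\sqrt{a(B)b(B)}\lesssim\tau$ by the Cauchy–Schwarz inequality and Lemma 7(b). This proves (14).

Let $G=H\vee J_*$. Take $A\in\mathcal P_G$ contained in such a block $B$ and in a mixed $I\in\mathcal P_{J_*}$. We have $\mu_Au_A\le\mu_Bu_B$, and also
$$\mu_Au_A\le\frac2G\sup_Ia\cdot\sup_Ib\lesssim\frac{J_*^2\beta_I^2}{G}.$$
By (13) and (14), the contribution of $A$ to $\Sigma$ is at most a constant times
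$$\frac{\tau\sqrt{\mu_Au_A}}{M\sqrt H}\lesssim\frac{\tau J_*\beta_I}{M\sqrt{HG}}.$$
Each $I$ contains $G/J_*$ intervals of $\mathcal P_G$, and $\sum\beta_I\le\rho$. Hence
$$J_*\Sigma\lesssim\frac{J_*}N+\frac{J_*\rho\tau}{M}\sqrt{\frac GH}. \tag{15}$$

Suppose first that $J_*\le H$. The last term of (15) is then at most $(\rho^2J_*+\rho J_*^{1-s/2})/M$. Multiplying the inequalities (12) with powers $1/4$ and $3/4$ gives $M\ge\rho J_*^{1+3s/2}$. So this term is at most $2J_*^{-2s}$.

Suppose next that $J_*>H$. Then $J_*^{s+1}>M$, and the first inequality in (12) gives $\rho^2\le J_*^{-s}$. Hence $\tau\le2H^{-s/2}$. Since $H^{s+1}\asymp M$, the last term of (15) is at most $C\rho(J_*/M)^{3/2}$. By the second inequality in (12), this is at most $CJ_*^{-2s}$.

Together with (11), this proves (9) in all cases.

**Step 4: medians.** If the median of five errors has absolute value $z$, at least three of the errors have absolute value at least $z$. For five independent copies of an error $e$, therefore,
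$$E|\mathrm{median}|^3\le10\,(E|e|)^3 .$$
Each interval $Q$ carries $s$ coefficients, and the error in each is at most $\|\tilde a_J-\Pi_Ja\|_Q$. Put $\zeta_J=\|a_J^\circ-\Pi_Ja\|$. Minkowski's inequality in $L_{3/2}$ and (9) give
$$(E\zeta_J^3)^{2/3}\le10^{2/3}s\,\Delta_J\lesssim J_*^{-2s},\qquad J\le J_*. \tag{16}$$

**Step 5: bandwidth selection.** Let $d_J=(\|\check a_J-a\|-2LJ^{-s})_+$. This is the distance from $a$ to the ball used to define $\check a_{2J}$. Projection onto a ball does not increase distances, so by (4),
$$\|\check a_{2J}-a\|\le\|a_{2J}^\circ-a\|+d_J\le\zeta_{2J}+L(2J)^{-s}+d_J .$$
Thus $d_{2J}\le d_J+(\zeta_{2J}-L(2J)^{-s})_+$, and $d_1\le(\zeta_1-L)_+$. The steps after $J_*$ move the estimate by at most $4LJ_*^{-s}$ in total. Summing over powers of two,
$$\|\check a_M-a\|\le6LJ_*^{-s}+\sum_{J\le J_*}(\zeta_J-LJ^{-s})_+ .$$
By (16),
$$E(\zeta_J-LJ^{-s})_+^2\le\frac{J^s}{L}E\zeta_J^3\lesssim J^sJ_*^{-3s}.$$
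The square roots of these bounds form a geometric series with sum of order $J_*^{-s}$. Minkowski's inequality gives $E\|\check a_M-a\|^2\lesssim J_*^{-2s}$.

Finally, $\hat p=\frac14\vee\int\check a_M$ satisfies $|\hat p-p|\le\|\check a_M-a\|$. Since $a$ is bounded,
$$\|\hat f-f\|\le4\|\check a_M-a\|+16\|a\|\,|\hat p-p|\lesssim\|\check a_M-a\| .$$
This proves the lemma. ∎
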